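# HYPERTRANSCENDENCE AND THE SHARP ESTIMATES FOR THE DOUBLE STEP SECANT METHOD

Claude

*Autonomous unpublished manuscript*

An a priori estimate obtained by nondiscrete induction contains the \(n\)th iterate of a rate of convergence. For Newton's process the iteration can be carried out once and for all, and the result is an elementary expression in which \(n\) enters only through exponents [8], [16]. The same is true of the secant method. Its sharp estimates [13] are its errors for a polynomial \(t^2-a^2\), and for \(a>0\) these are given by

\[
\frac{x_n-a}{x_n+a}=\Big(\frac{y_0-a}{y_0+a}\Big)^{i_n}\Big(\frac{x_0-a}{x_0+a}\Big)^{i_{n+1}},\tag{1}
\]

where \(y_0,x_0\) are the starting points and \(i_n\) are the Fibonacci numbers.

Potra and Pták [14] treated the double step secant method

\[
y_{n+1}=y_n-[y_n,x_n;f]^{-1}f(y_n),\qquad x_{n+1}=y_{n+1}-[y_n,x_n;f]^{-1}f(y_{n+1})\tag{2}
\]

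in Banach spaces. They used a rate of convergence \(\omega\) with two parameters, defined on \(T=(0,\infty)^2\) by

\[
\omega_1(q,r)=\frac{r(q+r)}{q+2r+2b},\qquad \omega_2(q,r)=\omega_1\,\frac{q+2r+\omega_1}{2b-\omega_1},\qquad b=(r(q+r)+a^2)^{1/2}.\tag{3}
\]

The number \(a\ge0\) is determined by the initial data, and it is positive exactly when their convergence condition holds with strict inequality. With \(\sigma_1=q+r+b-a\) and \(\sigma_2=r+b-a\), their estimates are

\[
|y_n-x^*|\le\sigma_1(\omega^{(n)}(q_0,r_0)),\qquad |x_n-x^*|\le\sigma_2(\omega^{(n)}(q_0,r_0)).\tag{4}
\]

These are attained for every \(n\), but no counterpart of (1) is given. We ask whether one exists, and whether the two parameters can be replaced by a single one.

For \(a>0\) both questions are answered by Theorem 5.1. A single parameter does exist: there is a real analytic function \(\Theta\) with \(\Theta\circ\omega=\Theta^{1+\sqrt2}\), and it gives the exact asymptotic behaviour of the bounds (4). However, \(\Theta\) satisfies no algebraic partial differential equation. Neither does any other \(C^\infty\) function, constant on no open set, which reduces \(\omega\) to one parameter. Furthermore, the bounds (4) cannot be written as formulae of bounded length, even if arbitrary \(C^\infty\) functions of one variable, depending on \(n\), are admitted as single operations.

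The same method settles the question for a whole family (Theorem 4.3). Let \(f\) be a polynomial with simple roots, fix a root at which \(f''\ne0\), and use each divided difference for \(m\) steps. Then the iterates have formulae of bounded length only in the case (1), where \(m=1\) and \(f\) is quadratic.

The function \(\Theta\) is a Böttcher function. For rational maps of one variable, the solutions of the equations of Schröder and Böttcher which satisfy algebraic differential equations were determined by Ritt [17] and by Becker and Bergweiler [1]; see the survey [6], and [18] for recent work on algebraic relations. Those theorems do not decide our question, since \(\psi_1(q)+\psi_2(r)\) satisfies a partial differential equation however transcendental \(\psi_1\) and \(\psi_2\) may be. In two variables, the local normal form which we use belongs to Favre's classification [4], and the Böttcher function of the ordinary secant method was constructed by Freeman [7]. We know of no earlier proof of hypertranscendence for these functions.

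Our main tool is the density theorem of Section 3. The idea of examining the algebraic structures on jets which a map preserves comes from Malgrange's Galois groupoid [11]. It was applied to maps of one variable by Casale [2] and to discrete Painlevé equations in [3]; invariant foliations are studied in [5]. The cases which arise in our proof are those familiar from Lie's classification in the plane. None of this theory is assumed. Apart from textbook facts and [14], the proofs use only the theorem of Darboux and Jouanolou [9]: *a nonzero polynomial vector field in \(\mathbb C^2\) with infinitely many irreducible invariant algebraic curves has a nonconstant rational first integral.*

**Some notations.** A *smooth* function is either a \(C^\infty\) function on an open set of a real space or a holomorphic function on an open set of a complex space. If \(g\) is a smooth function of \(z=(z_1,z_2)\), then \(D^kg\) is the vector of its partial derivatives of orders \(1,\dots,k\). It has \(k(k+3)/2\) components.

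An *algebraic differential equation* is a relation \(P(z,g,D^kg)=0\), where \(P\) is a nonzero complex polynomial. It is required to hold in the whole domain of \(g\). A function which satisfies no such equation is *hypertranscendental*.

If a family of functions satisfies a common equation, it still does so after a birational change of the variables \(z\), or after a real semialgebraic analytic diffeomorphism. Indeed, the induced transformation of \((z,g,D^kg)\) is of the same kind, and so it preserves dimensions.

A statement holds at *generic* points if it holds outside a proper algebraic subset.

## 1. Formulae and differential equations.

**Definition.** A *formula of length* \(s\) is a list of functions \(z_1,z_2,g_1,\dots,g_s\) in which each \(g_i\) is either the sum, difference, product or quotient of two earlier members, or a smooth function of one earlier member. The formula *gives* the function \(g_s\).

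Constants, powers with arbitrary exponents and all special functions of one variable are thus single operations. The next two lemmas rest on a counting argument which goes back to Hilbert and Ostrowski [12].

**1.1. Lemma.** *For each \(s\) there is an algebraic differential equation satisfied by all functions given by formulae of length at most \(s\).*

**Proof.** If we disregard which functions of one variable are used, there are only finitely many patterns of formulae. Fix a pattern. By the chain rule, \((z,g,D^kg)\) is a rational function of \(z\) and of at most \(s(k+1)\) further numbers, namely the derivatives of orders \(0,\dots,k\) of the functions of one variable at their arguments. For large \(k\) it has more components than parameters, so the components satisfy a polynomial relation. Multiply the polynomials belonging to the different patterns. ∎

**1.2. Lemma.** *If a smooth function \(\tau\) satisfies an algebraic differential equation, then there are \(k\) and a nonzero polynomial \(Q\) such that \(Q(z,D^k(\psi\circ\tau))=0\) for all smooth functions \(\psi\) of one variable, wherever \(\psi\circ\tau\) is defined.*

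**Proof.** We show first that the points \((z,\tau,D^k\tau)\) lie in an algebraic set of dimension \(O(k)\). Write \(\tau_{ij}=\partial_1^i\partial_2^j\tau\), and order these symbols by \(i+j\) and then by \(i\). We use induction on the degree of the equation \(P=0\) in the \(\tau_{ij}\). An equation of degree zero cannot hold on a nonempty open set.

Let \(\tau_{i_0j_0}\) be the last symbol occurring in \(P\), and put \(P'=\partial P/\partial\tau_{i_0j_0}\). Consider the open set where \(P'\ne0\). Differentiating the equation, we can successively express every \(\tau_{ij}\) with \(i\ge i_0\), \(j\ge j_0\), \((i,j)\ne(i_0,j_0)\) rationally in terms of \(z\) and the remaining derivatives of order at most \(i+j\). Only \(O(k)\) of the remaining derivatives have order at most \(k\). In the interior of the set where \(P'=0\) the induction hypothesis applies. The union of the two open sets is dense, so our assertion follows by continuity.

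Now \(D^k(\psi\circ\tau)\) is a polynomial in \(D^k\tau\) and \(k\) further numbers. Hence the points \((z,D^k(\psi\circ\tau))\) also lie in an algebraic set of dimension \(O(k)\), which is proper for large \(k\). ∎

## 2. Böttcher coordinates.

**Definition.** A rational map \(F\) of \(\mathbb C^2\) has a *monomial point* at the origin if

\[
F(u,w)=(u^{a_{11}}w^{a_{12}}E_1,\ u^{a_{21}}w^{a_{22}}E_2),
\]

where \(E_1,E_2\) are holomorphic at the origin with value \(1\), and \(A=(a_{ij})\) is a matrix of nonnegative integers with positive trace and irrational eigenvalues.

Let \(F\) be such a map, and write \(z=(u,w)\) and \(F^n=(u_n,w_n)\). We have \(a_{12}a_{21}>0\). The eigenvalues \(\lambda,\mu\) of \(A\) are real and algebraically conjugate, and \(\lambda>\max(1,|\mu|)\). Take eigenvectors \(p=(1,p_2)\) for \(\lambda\) and \(p'=(1,p_2')\) for \(\mu\). Both \(p_2\) and \(p'_2\) are irrational, and \(p_2>0\).

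If \(\|z\|=\max(|u|,|w|^{1/p_2})\), then \(\|F(z)\|=O(\|z\|^\lambda)\). For small \(\varepsilon\) the bidisc \(B=\{\|z\|<\varepsilon\}\) is therefore mapped into itself, and there is a \(\theta<1\) such that

\[
|u_n|,\ |w_n|\le\theta^{\lambda^n}\quad\text{on }B.\tag{5}
\]

Put \(B^\times=\{z\in B;\ uw\neq0\}\) and

\[
\ell=(\log E_1,\log E_2),\qquad h=\sum_{n\ge0}A^{-n-1}\,\ell\circ F^n,\qquad L=(\log u,\log w)+h,
\]

where \(\ell(0)=0\). By (5) the series converges uniformly on \(B\). With corresponding branches of the logarithm we have \(L\circ F=AL\). If \(\varepsilon\) is small, the functions \(\Phi_i=\exp L_i\) are coordinates on \(B\), and in them \(F\) is the monomial map with matrix \(A\). This is the normal form of [4].

Define \(G\) and \(\Gamma\) by \(L=Gp+\Gamma p'\). Then

\[
G\circ F=\lambda G,\qquad \Gamma\circ F=\mu\Gamma,\tag{6}
\]

\[
(\log u_n,\log w_n)=\lambda^nG\,p+\mu^n\Gamma\,p'-h\circ F^n.\tag{7}
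\]

We call \(e^G\) the *Böttcher function*. By (5) and (7), \(\operatorname{Re}G<0\). Each of \(G,\Gamma\) is a real linear combination of \(\log\Phi_1\) and \(\log\Phi_2\) whose coefficients have an irrational ratio. The forms \(dG,d\Gamma\) are single-valued and meromorphic on \(B\), and they are holomorphic and independent on \(B^\times\). By (6), \(F\) maps \(B^\times\) locally biholomorphically into itself.

**2.1. Lemma.** *Let \(R\) be a meromorphic germ at the origin.*

1°. *If \(R\circ F=cR\) for a constant \(c\), then \(R\) is constant.*

2°. *If \(R\) is constant along the level curves of \(G\), or along those of \(\Gamma\), then \(R\) is constant.*

3°. *No orbit of \(F\) in \(B^\times\) is contained in an algebraic curve.*

**Proof.** Give \(\Phi_1^i\Phi_2^j\) the weight \(i+jp_2\), so that different monomials have different weights. Let \(\nu\) be the least weight occurring in a power series, extended to quotients by subtraction. Then \(\nu(R\circ F)=\lambda\nu(R)\).

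If \(R\ne0\) in 1°, it follows that \(\nu(R)=0\). The lowest monomials of the numerator and the denominator thus coincide, and \(R=R_0+R_1\), where \(R_0\ne0\) is constant and either \(R_1=0\) or \(\nu(R_1)>0\). Hence \(c=1\) and \(R_1\circ F=R_1\), which forces \(R_1=0\).

In 2°, \(R\) is invariant under a group \((\Phi_1,\Phi_2)\mapsto(e^{it}\Phi_1,e^{i\gamma t}\Phi_2)\), \(t\in\mathbb R\), with \(\gamma\) irrational. It is then invariant under all rotations of the two coordinates, and so it is constant.

At the point \(F^n(z)\) a monomial of weight \(\nu\) has modulus \(\exp(\lambda^n(\nu\operatorname{Re}G(z)+o(1)))\). A convergent power series is a finite sum of monomials plus a remainder of arbitrarily high order. If it is not zero, its lowest monomial therefore dominates at \(F^n(z)\) for large \(n\). This proves 3°. ∎

**Definition.** An irreducible algebraic curve \(C\subset\mathbb C^2\) is *absorbed* if, for some \(n\), both rational functions \(u_n,w_n\) vanish along \(C\).

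**2.2. Lemma.** *Let \(C\) and \(n\) be as in this definition. All but finitely many points of \(C\) have a neighbourhood \(U\) with the following properties. The curve \(C\) is given in \(U\) by the vanishing of a coordinate \(\zeta\), the map \(F^n\) sends \(U\setminus C\) locally biholomorphically into \(B^\times\), and*

\[
G\circ F^n=\rho\log\zeta+G_0,\qquad \Gamma\circ F^n=\rho'\log\zeta+\Gamma_0,\tag{8}
\]

*where \(G_0,\Gamma_0\) are holomorphic in \(U\) and \(\rho,\rho'\) are nonzero constants.*

**Proof.** Exclude the singular points of \(C\), and the points where \(C\) meets other zeros or poles of \(u_n\), \(w_n\) or the Jacobian of \(F^n\). Near any remaining point, \(u_n\) and \(w_n\) are positive integral powers of \(\zeta\) multiplied by nonvanishing functions. This gives (8). The constants are nonzero because the coefficients of \(G\), and those of \(\Gamma\), have an irrational ratio. ∎

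## 3. The density theorem.

Let \(J_z\) be the space of \(k\)-jets of functions at \(z\), modulo constants. Its coordinates are the components of \(D^kg(z)\). If \(F\) is locally biholomorphic at \(z\), then \(F_*g=g\circ F^{-1}\) defines a linear isomorphism of \(J_z\) onto \(J_{F(z)}\). We also write \(F_*\) for the induced maps on polynomial functions of jets.

**3.1. Theorem.** *Suppose that the rational map \(F\) has a monomial point at the origin and infinitely many absorbed curves. Let \(z^0\in B^\times\), and let \(g^0\in J_{z^0}\) have a nonzero linear part. Put \(z^{n+1}=F(z^n)\) and \(g^{n+1}=F_*g^n\). Then no nonzero polynomial vanishes at all the points \((z^n,g^n)\).*

**Proof.** We may assume \(k\ge2\). Suppose that there is such a polynomial, and let \(D\) be its degree in the jet variables. We shall attach to it a Lie algebra of vector fields, and use the absorbed curves to show that this algebra is too large.

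*Step 1. An invariant family of subspaces.* Among the polynomials which vanish at all \((z^n,g^n)\) and have degree at most \(D\) in the jet variables, choose a maximal system \(Q_1,\dots,Q_N\) linearly independent over \(\mathbb C(u,w)\). Thus \(N\ge1\). Let \(I_z\) be the span of the functions \(Q_i(z,\cdot)\) on \(J_z\). Its dimension is \(N\) for generic \(z\).

The function \(Q_i(F(z),F_*g)\) is a polynomial of degree at most \(D\) in \(g\), with coefficients rational in \(z\) and holomorphic on \(B^\times\). It vanishes at all \((z^n,g^n)\). Clearing denominators and using maximality, we see that it is a combination of the \(Q_j\) with rational coefficients. A comparison of dimensions gives

\[
F_*I_z=I_{F(z)}\quad\text{for generic }z.\tag{9}
\]

At \(z\in B^\times\) use the local coordinates \(\xi=G-G(z)\), \(\eta=\Gamma-\Gamma(z)\). They identify all the spaces \(J_z\) with one space \(J\), and they turn \(F\) into the linear map \(\delta(\xi,\eta)=(\lambda\xi,\mu\eta)\). Take the derivatives with respect to \(\xi,\eta\) as coordinates on \(J\), and the monomials in these coordinates as a basis of the polynomials. In this basis \(\delta_*\) is diagonal, and the Plücker coordinates of \(I_z\) are meromorphic on \(B\).

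By (9), each quotient \(R\) of two nonzero Plücker coordinates satisfies \(R\circ F=cR\) for some constant \(c\). By Lemma 2.1 it is constant. Hence, for generic \(z\in B^\times\), the space \(I_z\) is identified with a fixed space \(I\), and \(\delta_*I=I\).

*Step 2. The Lie algebra.* The \(k\)-jets of vector fields vanishing at \(z\) form a Lie algebra. It acts linearly on \(J_z\), and hence on the polynomials on \(J_z\). Let \(\mathfrak g_z\) be the subalgebra which maps \(I_z\) into itself. It is defined by linear equations with coefficients rational in \(z\), so at generic points it has a basis depending rationally on \(z\). By Step 1 there is a fixed algebra \(\mathfrak g\), invariant under \(\delta\), with the following property.

(∗) *At generic points of \(B^\times\), \(\mathfrak g_z\) equals \(\mathfrak g\) in the coordinates \(G,\Gamma\), centred at \(z\). At generic points of a set \(U\setminus C\) as in Lemma 2.2, it equals \(\mathfrak g\) in the coordinates \(G\circ F^n,\Gamma\circ F^n\), centred at \(z\).*

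The field \((\log\lambda)\,\xi\partial_\xi+(\log|\mu|)\,\eta\partial_\eta\) acts as a scalar on each eigenspace of \(\delta_*\) in the space of polynomials. Since \(I\) is the sum of its intersections with these eigenspaces, this field belongs to \(\mathfrak g\).

Let \(\mathfrak h\subset\mathfrak{sl}_2\) consist of the traceless parts of the linear terms of the elements of \(\mathfrak g\), and define \(\mathfrak h_z\) in the same way. Since \(\lambda\ne|\mu|\), the subalgebra \(\mathfrak h\) contains the traceless diagonal matrices. It is therefore the diagonal algebra, one of the two triangular algebras, or \(\mathfrak{sl}_2\).

*Step 3. We have \(\mathfrak h=\mathfrak{sl}_2\).* Suppose that \(\mathfrak h\) is diagonal. Then \(\mathfrak h_z\) is generically spanned by a traceless rational matrix \(M(z)\) with \(\det M\not\equiv0\). Since there are infinitely many absorbed curves, we can choose one, \(C\), and a point \(z^*\in C\) as in Lemma 2.2 at which \(M\) is regular and invertible. Near \(z^*\) the two eigenlines of \(M\) are distinct and continuous. By (∗), at generic points they are the kernels of \(\zeta\,d(G\circ F^n)\) and \(\zeta\,d(\Gamma\circ F^n)\). By (8), both kernels tend to the tangent of \(C\) as \(z\to z^*\). This is a contradiction.

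Suppose that \(\mathfrak h\) is triangular. Then \([\mathfrak h_z,\mathfrak h_z]\) is generically spanned by a nilpotent rational matrix. Let \(V\) be a polynomial vector field which generically spans its kernel. By (∗), \(V\) is tangent in \(B^\times\) to the level curves of one of the functions \(G,\Gamma\). By (∗) and (8), it is also tangent to every absorbed curve. The theorem of Darboux and Jouanolou gives a nonconstant rational first integral of \(V\), contrary to part 2° of Lemma 2.1.

*Step 4. The quadratic terms.* For \(1\le j\le k\), let \(\mathfrak g_j\) be the space of terms of degree \(j\) of those elements of \(\mathfrak g\) which have no terms of lower degree. Then \([\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j-1}\) whenever \(i+j-1\le k\). By Step 3, \(\mathfrak g_1\supset[\mathfrak g_1,\mathfrak g_1]=\mathfrak{sl}_2\).

Let \(\mathfrak s_j\) be the space of fields \(K_\eta\partial_\xi-K_\xi\partial_\eta\), where \(K\) is a form of degree \(j+1\). It is an irreducible \(\mathfrak{sl}_2\)-module, and \(\mathfrak s_1=\mathfrak{sl}_2\). We claim that

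\[
\mathfrak s_2\subset\mathfrak g_2.\tag{10}
\]

The space of quadratic fields is the direct sum of \(\mathfrak s_2\) and the space of *radial* fields, that is, the products of \(\xi\partial_\xi+\eta\partial_\eta\) with linear forms. The summands are irreducible, of dimensions 4 and 2. Suppose that (10) is false. Then \(\mathfrak g_2\) consists of radial fields.

The eigenvalues of \(\delta\) on linear fields are different from those on quadratic fields. Otherwise we would have \(\lambda^i\mu^j=1\) for some integers with \(i+j=1\). Conjugation would give \(\mu^i\lambda^j=1\), whence \((\lambda/\mu)^{i-j}=1\) and \(i=j\), which is impossible. Since \(\mathfrak g\) is invariant under \(\delta\), its image modulo terms of degree three is therefore \(\mathfrak g_1\oplus\mathfrak g_2\). This image contains \(\mathfrak{sl}_2\), and all its quadratic terms are radial. Both properties are preserved by linear changes of \(\xi,\eta\).

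Consider a nonsingular curve through \(z\), with reduced local equation \(\chi=0\). Call it *straight at \(z\)* if there is no \(X\in\mathfrak g_z\) for which the restriction of \(X\chi\) to the curve vanishes at \(z\) to order exactly two. This does not depend on the coordinates or on the equation.

In the coordinates of (∗), a curve is straight at \(z\) if and only if it has contact of second order with its tangent line. Indeed, after a linear change we may write it as \(\eta=c\xi^2+O(\xi^3)\). If \(c=0\), neither a linear nor a radial field contributes a term in \(\xi^2\) to \(X\chi\). If \(c\ne0\), the field \(\xi\partial_\xi-\eta\partial_\eta\) gives \(X\chi=-3c\xi^2+O(\xi^3)\).

Now write the curve as \(w=w(u)\), and let \(X=X_1\partial_u+X_2\partial_w\), so that \(X\chi=X_2-w'X_1\). The first derivative of this function along the curve at \(z\) is linear in \(X\), with coefficients polynomial in \(w'\). The second derivative is linear in \(X\), with coefficients polynomial in \(w'\) and affine in \(w''\). Straightness means that the second derivative vanishes for all \(X\in\mathfrak g_z\) for which the first does. At generic \((u,w,w')\) this is a system of linear equations for \(w''\) with rational coefficients, and we have just seen that it has exactly one solution. Thus straightness is generically expressed by an equation

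\[
w''=R(u,w,w')\tag{11}
\]

with \(R\) rational.

Choose an absorbed curve \(C\) and a point \(z^*\in C\) as in Lemma 2.2, such that the denominator of \(R\) at \(z^*\) does not vanish identically in \(w'\). For all but finitely many slopes, (11) has a holomorphic solution curve through \(z^*\) with that slope, transversal to \(C\). By (∗) and continuity, in \(U\setminus C\) equation (11) is the equation of straight lines in the coordinates \(G\circ F^n,\Gamma\circ F^n\). The ratio \(d(G\circ F^n):d(\Gamma\circ F^n)\) is therefore constant along each of our solution curves, punctured at \(z^*\). Letting the point tend to \(z^*\), we see from (8) that the ratio is \(\rho:\rho'\).

Hence all these curves lie in one level set of

\[
\rho'\,G\circ F^n-\rho\,\Gamma\circ F^n=\rho'G_0-\rho\Gamma_0 .
\]

This function is holomorphic and nonconstant in \(U\), so its level set has only finitely many tangents at \(z^*\). The contradiction proves (10).

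*Step 5. Conclusion.* The span of \([\mathfrak s_2,\mathfrak s_j]\) is a submodule of \(\mathfrak s_{j+1}\). It is nonzero, because the Poisson bracket of \(\xi^3\) and \(\eta^{j+1}\) is nonzero. By irreducibility and induction, \(\mathfrak s_j\subset\mathfrak g_j\) for \(1\le j\le k\).

By part 3° of Lemma 2.1 there is an \(n\) for which \(I_{z^n}\) is identified with \(I\). Then \(g=g^n\) is a common zero of \(I\) with nonzero linear part. The fields of \(\mathfrak s_j\), applied to a nonzero linear form, yield all forms of degree \(j\). Correcting one degree at a time, we obtain \(\mathfrak g\,g=J\).

The orbit of \(g\) under the connected linear group generated by \(\mathfrak g\) is therefore open in \(J\). This group preserves \(I\), so all elements of \(I\) vanish on the orbit. Hence \(I=0\), although \(N\ge1\). ∎

**3.2. Corollary.** *Suppose that \(F\) satisfies the hypotheses of Theorem 3.1.*

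1°. *Let \(\Omega\) be a nonempty open subset of \(B^\times\), or of \(B^\times\cap\mathbb R^2\) if \(F\) is real, with \(F(\Omega)\subset\Omega\). Let \(\tau\) be smooth on \(\Omega\), real-valued in the real case, and constant on no open set. If \(\tau\circ F=\varphi\circ\tau\) for some function \(\varphi\), then \(\tau\) is hypertranscendental.*

2°. *Every local branch of \(G\) or of \(e^G\) is hypertranscendental.*

3°. *Let \(i,j\) be nonnegative integers, not both zero. No algebraic differential equation is satisfied by \(u_n^iw_n^j\) for infinitely many \(n\).*

**Proof.** In 1°, the set where \(d\tau\ne0\) is open and dense, and \(F\) is a local diffeomorphism. By Baire's theorem there is an orbit \((z^n)\) in \(\Omega\) with \(d\tau(z^n)\ne0\) for all \(n\). The functional equation shows that \(\varphi\) is smooth near each \(\tau(z^n)\), with nonzero derivative. Using these local inverses, put \(\psi_0=\mathrm{id}\) and \(\psi_{n+1}=\psi_n\circ\varphi^{-1}\). The jets \(g^n\) of \(\psi_n\circ\tau\) at \(z^n\) satisfy \(g^{n+1}=F_*g^n\). If \(\tau\) satisfied an equation, Lemma 1.2 would contradict Theorem 3.1.

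If 2° were false, Lemma 1.2 would give a nonzero \(Q\) with \(Q(z,cD^kG)=0\) on an open set, for all constants \(c\). This would hold throughout \(B^\times\), since \(D^kG\) is single-valued and holomorphic there. The jets of \(\lambda^{-n}G\) along an orbit would again contradict Theorem 3.1.

Suppose that \(g_n=u_n^iw_n^j\) satisfies \(P=0\) for infinitely many \(n\). As \(g_n\) is rational, the equation holds throughout \(B^\times\) as soon as it holds on some open set. Passing to logarithmic derivatives, which is a birational substitution, write

\[
P(z,g,D^kg)=\sum_{l\ge l_0}g^l\,P_l(z,D^k\log g),\qquad P_{l_0}\ne0 .
\]

Let \(P^*\) be the homogeneous part of \(P_{l_0}\) of highest degree, say \(D\), in the derivatives. Fix \(z\in B^\times\). By (5), (7) and Cauchy's inequalities,

\[
|g_n(z)|\le\theta^{\lambda^n},\qquad \lambda^{-n}D^k\log g_n(z)\to(i+jp_2)D^kG(z).
\]

Divide the equation by \(g_n^{l_0}\lambda^{nD}\) and let \(n\to\infty\). We obtain \(P^*(z,(i+jp_2)D^kG)=0\), contrary to 2°. ∎

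## 4. Secant methods with several steps.

Let \(f\) be a complex polynomial of degree \(d\ge2\) with simple roots, and let \(m\ge1\). The *\(m\)-step secant method* (cf. [15]) is the rational map \((y,x)\mapsto(v_{m-1},v_m)\), where

\[
S=[y,x;f]=\frac{f(y)-f(x)}{y-x},\qquad v_0=x,\qquad v_{j+1}=v_j-\frac{f(v_j)}{S}.\tag{12}
\]

Note that also \(v_1=y-f(y)/S\). For \(m=1\) this is the secant method, and for \(m=2\) it is (2). We may take \(f\) monic. The iterates \(y_n,x_n\) are regarded as rational functions of \((y,x)\).

Fix a root \(\alpha\) with \(f''(\alpha)\ne0\), and let \(F\) be the map written in the birational coordinates

\[
u=\frac{f''(\alpha)}{2f'(\alpha)}\,(y-\alpha),\qquad w=\frac{x-\alpha}{y-\alpha}.\tag{13}
\]

**4.1. Lemma.** *The map \(F\) has a monomial point at the origin, with*

\[
A=\begin{pmatrix}m&1\\1&0\end{pmatrix},\qquad\lambda=\tfrac12\big(m+\sqrt{m^2+4}\big).
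\]

**Proof.** In terms of divided differences of second order,

\[
\frac{v_{j+1}-\alpha}{v_j-\alpha}=1-\frac{[v_j,\alpha;f]}S=\frac{(y-\alpha)[y,x,\alpha;f]+(x-v_j)[x,v_j,\alpha;f]}{S}.\tag{14}
\]

Let dots denote holomorphic functions of \((u,w)\) vanishing at the origin. If \(v_j-\alpha=(x-\alpha)u^j(1+\cdots)\), then \(x-v_j\) is divisible by \(uw\), and (14) equals \(u(1+\cdots)\). By induction this holds for all \(j\). Hence \(F=(u^mw(1+\cdots),\,u(1+\cdots))\). Finally, \(m^2+4\) is not a square. ∎

**4.2. Proposition.** *Unless \(d=2\) and \(m=1\), there are infinitely many absorbed curves.*

**Proof.** We may count the curves in the \((y,x)\)-plane, since (13) is an isomorphism outside one line. We show that a finite number of them would make the degrees of the iterates grow like \(\lambda^n\) at most, and then that they grow faster.

*(a) Zeros of the errors.* Let \(C\) be an irreducible curve. By the value of a rational function we mean here its restriction to \(C\), which may be \(\infty\). We claim that

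\[
\text{the values of }y_n,x_n\text{ are never two distinct roots of }f.\tag{15}
\]

This is clear for \(n=0\). Suppose that it fails for \(n+1\), and apply (12) to \((y_n,x_n)\). Since \(f(v_{m-1})\) has value zero and \(v_m-v_{m-1}\) does not, \(S\) has value zero. Then \(v-f(v)/S\) can be finite only if the value of \(v\) is a root. It follows successively that \(v_{m-1},\dots,v_0=x_n\) are roots, and from the second expression for \(v_1\) that \(y_n\) is a root. The roots \(y_n,x_n\) are distinct, because \(S\) has value zero and all roots are simple. So (15) fails for \(n\), and the claim follows by induction.

Suppose now that \(y_n\) or \(x_n\) has value \(\alpha\). By (15), the value of \(S\) is not zero; it is infinite if the other point is. Hence \(v_1,\dots,v_m\) have value \(\alpha\). Repeating the argument, we find that \(y_{n+2}\) and \(x_{n+2}\) both have value \(\alpha\). By (14), \(u_{n+3}\) and \(w_{n+3}\) then vanish along \(C\). Thus every curve of zeros of \(y_n-\alpha\) or \(x_n-\alpha\) is absorbed.

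Let \(M_n\) be the sum of the degrees of the numerators of \(y_n-\alpha\) and \(x_n-\alpha\), in lowest terms. Along an absorbed curve, the vector of orders of \((u_n,w_n)\) is eventually multiplied by \(A\) at each step. If there are only finitely many absorbed curves, it follows that

\[
M_n=O(\lambda^n).\tag{16}
\]

*(b) Behaviour at infinity.* The leading form of a rational function is the quotient of the highest homogeneous parts of its numerator and denominator. Suppose that \(y_n,x_n\) have leading forms \(Y\) and \(tY\), homogeneous of degree one, where \(t=t_n\) is a nonconstant rational function of \(x/y\). This is so for \(n=0\). By (12), the leading forms of the \(v_j\) satisfy \(V_{j+1}=(1-c_j)V_j\), where

\[
c_0=\frac{t^{d-1}}{1+t+\dots+t^{d-1}},\qquad c_{j+1}=c_j(1-c_j)^{d-1}.
\]

Here \(c_j\) has degree \(d^j(d-1)\) in \(t\). In particular it is not constant, so no leading forms cancel.

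Thus the supposition holds for all \(n\), with \(t_{n+1}=1-c_{m-1}\). The degree of \(t_n\) is \(\Delta^n\), where \(\Delta=d^{m-1}(d-1)\). The denominators of \(y_n-\alpha\) and \(x_n-\alpha\) have smaller degrees than the numerators, so \(\Delta^n\le M_n\). Now (16) gives \(d^{m-1}(d-1)\le\lambda<m+1\), which is possible only for \(d=2\) and \(m\le2\).

*(c) The case \(d=m=2\).* After an affine substitution we have \(f(t)=t^2-1\). Restrict all functions to the diagonal \(y=x=t\). This is legitimate, since for \(t>1\) all iterates are defined and exceed 1. The function \(S_n=y_n+x_n\) of \(t\) has degree at most \(M_n\), and

\[
y_{n+1}=\frac{x_ny_n+1}{S_n},\qquad S_{n+1}=2y_{n+1}-\frac{y_{n+1}^2-1}{S_n}.
\]

Let \(t^*\) be a zero of \(S_n\) of order \(j\) on the Riemann sphere. The proof of (15) applies to values at \(t^*\), because \(y_0=x_0\). Hence \((y_n,x_n)\ne\pm(1,-1)\) at \(t^*\), and the value of \(x_ny_n+1\) is nonzero or infinite. So \(y_{n+1}\) has a pole of order at least \(j\), and \(S_{n+1}\) has a pole of order at least \(3j\). Consequently \(\deg S_{n+1}\ge3\deg S_n\) and \(M_n\ge3^n\). This contradicts (16), since \(\lambda=1+\sqrt2<3\). ∎

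**4.3. Theorem.** *Let \(f\) be a polynomial of degree \(d\ge2\) with simple roots, let \(\alpha\) be a root with \(f''(\alpha)\ne0\), and let \(m\ge1\). For the \(m\)-step secant method the following conditions are equivalent:*

1°. *The Böttcher function at \(\alpha\) satisfies an algebraic differential equation.*

2°. *Infinitely many of the functions \(x_n\), or of the functions \(y_n\), satisfy a common algebraic differential equation.*

3°. *Infinitely many of the \(x_n\), or of the \(y_n\), are given, each on some nonempty open set, by formulae of bounded length.*

4°. *\(d=2\) and \(m=1\).*

**Proof.** If 4° holds, we may assume \(f(t)=t^2-a^2\) and \(\alpha=a\). Then (1) gives 3°. It also shows that \(e^G\) is a product of powers of \((y-a)/(y+a)\) and \((x-a)/(x+a)\), which gives 1°. By Lemma 1.1, 3° implies 2°.

If 4° fails, Corollary 3.2 applies by Lemma 4.1 and Proposition 4.2. Since \(y_n-\alpha\) and \(x_n-\alpha\) are fixed multiples of \(u_n\) and \(u_nw_n\), both 1° and 2° fail. ∎

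## 5. The rate of convergence of the double step method.

We can now answer the questions posed at the beginning.

**5.1. Theorem.** *Let \(a>0\), let \(\omega\) be the rate of convergence (3), and put \(\lambda=1+\sqrt2\).*

1°. *There is a nonconstant real analytic function \(\Theta:T\to(0,1)\) such that \(\Theta\circ\omega=\Theta^\lambda\) and, uniformly on compact subsets of \(T\),*

\[
\sigma_1\circ\omega^{(n)}=2a\,\Theta^{\lambda^n}\big(1+O(\lambda^{-n})\big),\qquad
\sigma_2\circ\omega^{(n)}=2a\,\Theta^{\sqrt2\,\lambda^n}\big(1+O(\lambda^{-n})\big).
\]

2°. *Let \(\Omega\subset T\) be nonempty and open, with \(\omega(\Omega)\subset\Omega\). Let \(\tau\) be a real \(C^\infty\) function on \(\Omega\), constant on no open set. If \(\tau\circ\omega=\varphi\circ\tau\) for some function \(\varphi\), then \(\tau\) is hypertranscendental. In particular, \(\Theta\) is hypertranscendental, and it is given by no formula on any nonempty open set.*

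3°. *For \(i=1,2\), no algebraic differential equation is satisfied by infinitely many of the functions \(\sigma_i\circ\omega^{(n)}\). The least length of a formula which gives \(\sigma_i\circ\omega^{(n)}\) on some nonempty open set tends to infinity with \(n\).*

**Proof.** The substitution \(x=r+b\), \(y=q+r+b\) is a semialgebraic analytic diffeomorphism of \(T\) onto \(\{a<x<y\}\). Its inverse is \(q=y-x\), \(r=(x^2-a^2)/(x+y)\). By Lemma 3.1 of [14] and its proof, it transforms \(\omega\) into one step of (2) for \(f(t)=t^2-a^2\), and all orbits satisfy \(y_n,x_n\to a\).

In the coordinates (13), with \(\alpha=a\), the set \(T\) becomes \(\{u>0,\ 0<w<1\}\), and

\[
\sigma_1\circ\omega^{(n)}=2a\,u_n,\qquad\sigma_2\circ\omega^{(n)}=2a\,u_nw_n .
\]

We have \(u_n\to0\) and \(w_{n+1}=1-(y_{n+1}+a)/(x_n+y_n)\to0\). Each compact subset of \(T\) is therefore mapped into \(B^\times\) by some \(F^N\).

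Take the real branch of \(G\), extend it to \(T\) by \(G=\lambda^{-N}G\circ F^N\), and put \(\Theta=e^G\). Here \(p_2=1/\lambda\), \(\mu=-1/\lambda\) and \(1+p_2=\sqrt2\). Assertion 1° now follows from (6) and (7).

By Lemma 4.1 and Proposition 4.2, Corollary 3.2 applies to \(F\). Its first part, used on \(\Omega\cap B\), gives the first assertion of 2°. Its third part gives the first assertion of 3°. The functions \(\Theta\) and \(\sigma_i\circ\omega^{(n)}\) are analytic, so an equation which one of them satisfies on an open subset holds on all of \(T\). The statements about formulae thus follow from Lemma 1.1. ∎

Two of the hypotheses cannot be dropped. If \(a=0\), the ratio \(t=x/y\) is transformed by \(t\mapsto1-t/(1+t)^2\). This is an algebraic reduction to one parameter, and the estimates take the form \(y\,\psi_n(t)\), so both 2° and 3° fail. Nor can smoothness be replaced by continuity in the definition of a formula: by Kolmogorov's theorem [10], all continuous functions on a closed square would then have formulae of one fixed length.

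The recursion (3) gives the \(n\)th estimate by a formula of length \(O(n)\). Theorem 5.1 shows that the least possible length tends to infinity, but the proof does not say how fast.

## REFERENCES

1. P.-G. Becker and W. Bergweiler, *Hypertranscendency of conjugacies in complex dynamics*, Math. Ann. 301 (1995), 463–468.
2. G. Casale, *Enveloppe galoisienne d'une application rationnelle de* \(\mathbb P^1\), Publ. Mat. 50 (2006), 191–202.
3. G. Casale and D. Davy, *Galois groupoid and confluence of difference equations*, preprint, 2020.
4. C. Favre, *Classification of 2-dimensional contracting rigid germs and Kato surfaces: I*, J. Math. Pures Appl. 79 (2000), 475–514.
5. C. Favre and J. V. Pereira, *Foliations invariant by rational maps*, Math. Z. 268 (2011), 753–770.
6. G. Fernandes, *A survey on the hypertranscendence of the solutions of the Schröder's, Böttcher's and Abel's equations*, arXiv:2102.12168.
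7. N. Freeman, *Böttcher-type potential for the secant map*, arXiv:2508.05847.
8. W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. 11 (1974), 10–13.
9. J.-P. Jouanolou, *Équations de Pfaff algébriques* (Lecture Notes in Math. 708), Springer-Verlag, 1979.
10. A. N. Kolmogorov, *On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition*, Dokl. Akad. Nauk SSSR 114 (1957), 953–956.
11. B. Malgrange, *Le groupoïde de Galois d'un feuilletage*, Monogr. Enseign. Math. 38 (2001), 465–501.
12. A. Ostrowski, *Über Dirichletsche Reihen und algebraische Differentialgleichungen*, Math. Z. 8 (1920), 241–298.
13. F.-A. Potra, *An application of the induction method of V. Pták to the study of regula falsi*, Apl. Mat. 26 (1981), 111–120.
14. F.-A. Potra and V. Pták, *Nondiscrete induction and a double step secant method*, Math. Scand. 46 (1980), 236–250.
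15. F.-A. Potra and V. Pták, *A generalization of regula falsi*, Numer. Math. 36 (1981), 333–346.
16. V. Pták, *Concerning the rate of convergence of Newton's process*, Comment. Math. Univ. Carolinae 16 (1975), 699–705.
17. J. F. Ritt, *Transcendental transcendency of certain functions of Poincaré*, Math. Ann. 95 (1926), 671–682.
18. S. Saleh, *Bialgebraic geometry of Böttcher coordinates*, arXiv:2606.24553.
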